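# WHEN THE WOLFE-TYPE LINE SEARCH PERMITS FINITE TERMINATION AND MULTI-STEP QUADRATIC CONVERGENCE OF THE THREE-TERM CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a quadratic, the Wolfe-type line search of Du and Chen rejects the exact step along every direction of curvature below $2\rho$. We show that the general three-term conjugate gradient method can still terminate on a strictly convex quadratic, for suitable parameters and step-lengths, if and only if the *largest* eigenvalue present in the initial gradient is at least $2\rho$. The number of iterations needed is determined up to an explicit additive term. Near a nondegenerate minimizer with Lipschitz Hessian, the same threshold decides whether multi-step quadratic convergence is attainable, provided the initial error is not nearly orthogonal to the top eigenspace. The parameters we construct depend on the spectrum.

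**AMS Subject Classification:** 65K05, 90C30

**Key Words:** unconstrained optimization, line search, three-term conjugate gradient method, quadratic termination

## 1. Introduction

Let $f:R^n\to R$ be a smooth function with gradient $g$. A line search method for the problem

$$\min_{x\in R^n} f(x)$$

starts from a point $x_1$ and produces

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1}$$

With $g_k=g(x_k)$, the two-term conjugate gradient directions are

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{2}$$

For the classical $\beta_k$ and exact line searches, this method terminates on strictly convex quadratics (Hestenes-Stiefel [10]), and its restarted form converges $n$-step quadratically (Cohen [3]). Beale [2] added a third term in order to keep these properties when the restart is not made along $-g_k$; see also Powell [14]. The general form, studied by Dai-Yuan [4], is

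$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{t(p)}\quad\big(t(p)<k\le t(p+1)\big), \tag{3}$$

where $1=t(1)<t(2)<\cdots$ are the restart indices.

Du and Chen [7] gave global convergence theorems for (3) under the Wolfe-type line search

$$f(x_k+\alpha_kd_k)-f(x_k)\le-\rho\alpha_k^2\|d_k\|^2, \tag{4}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2, \tag{5}$$

with $0<\rho<\sigma<1$. Tests of the form (4) were used earlier by De Leone-Gaudioso-Grippo [5] and Grippo-Lucidi [8].

This line search conflicts with the purpose of Beale's method. On a quadratic with Hessian $H$, the exact step along $d$ satisfies (4) only if $d^THd\ge2\rho\|d\|^2$. Any $n$ conjugate directions satisfy $\sum_i\|d_i\|^2/d_i^THd_i=\operatorname{tr}H^{-1}$. So one eigenvalue below $2\rho/n$ forces the rejection of an exact step, whichever conjugate directions are used. In one variable with curvature $a<2\rho$, no step contracts the error by a factor better than $(2\rho-a)/(2\rho+a)$. This scalar barrier appears, for boosted DC algorithms, in An [1, Theorem 4.2].

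Earlier work on inexact searches does not remove the conflict. Lenard [11] retains $n$-step quadratic convergence when the line search errors are suitably small. Dixon [6] and Nazareth [13] obtain termination without exact searches, but their steps are not subject to (4). Mudrik-Kaminer-Khargonekar [12] treat the least number of first-order steps as a minimum-time problem, whose value on a quadratic is a controllability index. Once (4) is imposed, this number is no longer bounded in terms of the dimension.

Can method (3) still terminate, and still converge $n$-step quadratically, when the line search forbids exact steps? If so, how many iterations does it need?

We show that the answer is governed by the largest eigenvalue $\Lambda$ present in $g_1$, and that the smallest one, $\mu$, only causes a finite delay. If $\Lambda<2\rho$, termination on a quadratic is impossible. If $\Lambda\ge2\rho$, suitable $\alpha_k,\beta_k,\gamma_k$ give termination within

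$$\frac{2\rho}{\mu}+\frac{\rho}{\Lambda}\ln\frac{\Lambda}{\mu}+3n+2$$

iterations. As $\mu\to0$, neither of the first two terms can be improved in the worst case, even with arbitrary directions. The idea is that (4) makes every step pay for its length by a decrease of $f$. A path along the floor of a flat valley loses its height too early, while a path along the side of the valley can save enough for the last step.

Section 2 constructs such paths and shows that (3) can follow them. Section 3 proves the termination theorem, its sharpness, and the local theorem for nonquadratic functions. Section 4 comments on the scope of the results.

## 2. Preliminaries

We put the minimizer at the origin, with $f(0)=0$, and work under one of two assumptions.

(a) $f(x)=\frac12x^THx$ with $H$ symmetric positive definite, and $x_1\neq0$. Here $\Lambda=\lambda_1>\dots>\lambda_\nu=\mu$ denote the eigenvalues of $H$ whose eigenspaces are not orthogonal to $g_1$.

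(b) $f$ has a Lipschitz continuous Hessian near $0$, $g(0)=0$, and $H=\nabla^2f(0)$ is positive definite. Here $\Lambda=\lambda_1>\dots>\lambda_\nu=\mu$ denote all the distinct eigenvalues of $H$.

For almost every $x_1$, the list in (a) contains all the eigenvalues. Under (a), the iterates of (1), (3) stay in the $\nu$-dimensional space $\operatorname{span}\{x_1,Hx_1,\dots\}$, and all our constructions take place in that space. In both cases $E$ denotes the eigenspace of $\Lambda$.

A step $s$ from $x$ is *admissible* if it is a descent step satisfying (4) and (5), that is,

$$g(x)^Ts<0,\qquad f(x)-f(x+s)\ge\rho\|s\|^2,\qquad g(x+s)^Ts\ge-2\sigma\|s\|^2. \tag{6}$$

It is *strict* if all three inequalities are strict, which is an open condition on $(x,s)$. A *run* is a sequence generated by (1), (3), with any real $\beta_k,\gamma_k$, whose steps $s_k=\alpha_kd_k$ are admissible. In terms of steps, (3) reads

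$$s_1=-\alpha_1g_1,\qquad s_k=-\alpha_kg_k+b_ks_{k-1}+c_ks_{t(p)}, \tag{7}$$

with $\alpha_k>0$ and arbitrary real $b_k,c_k$. A step with $c_k=0$ is called *two-term*. Our constructions use $t(p)=2p-1$, so the third term is $c_ks_{k-2}$ for odd $k\ge3$.

Under (a), a step $\alpha d$ along a descent direction is admissible exactly when

$$\frac{-g(x)^Td}{d^THd+2\sigma\|d\|^2}\le\alpha\le\frac{-2g(x)^Td}{d^THd+2\rho\|d\|^2}, \tag{8}$$

and strict exactly when both inequalities are strict. Half of the upper bound always gives a strict step, which we call the *standard step*. By (8), the step from $x\in E\setminus\{0\}$ to $\theta x$ is admissible exactly when

$$q:=\frac{2\rho-\Lambda}{2\rho+\Lambda}\le\theta\le\bar q:=\frac{2\sigma}{2\sigma+\Lambda}, \tag{9}$$

and strict when $q<\theta<\bar q$. For $x\ne0$ we put

$$M(x)=\frac{\rho\|x\|^2}{f(x)}\le\frac{2\rho}{\mu},\qquad T(x)=M(x)+\frac{\rho}{\Lambda}\Big(2+\ln\frac\Lambda\mu\Big). \tag{10}$$

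For $r>0$, an *$r$-chain* is any sequence $y_0,\dots,y_N$ with

$$f(y_{j-1})-f(y_j)\ge r\|y_j-y_{j-1}\|^2\qquad(1\le j\le N). \tag{11}$$

The first lemma finds a short chain to $E$. The integral in its proof is the length of a curve in a Kropina metric (see [15]), but no theory of such metrics is needed.

**Lemma 1.** *Let (a) hold, $y_0\notin E$ and $r>0$. There is an $r$-chain from $y_0$ to $E\setminus\{0\}$ with at most $\lceil (r/\rho)T(y_0)\rceil$ steps.*

*Proof.* Write $y_0=R_0(u\cos\varphi_0+z\sin\varphi_0)$, where $R_0>0$, $0\le\varphi_0<\pi/2$, $u\perp E$, $z\in E$ and $f(u)=f(z)=r$. Put $A=\|u\|^2$ and $B=\|z\|^2$, so that $2r/\Lambda=B<A\le2r/\mu$. Let

$$a_1=A\sin^2\varphi+B\cos^2\varphi,\qquad a_2=A\cos^2\varphi+B\sin^2\varphi,\qquad w=\sqrt{a_1/a_2}.$$

On $[\varphi_0,\pi/2]$ define $y(\varphi)=R(\varphi)(u\cos\varphi+z\sin\varphi)$ by $R'=-wR$, $R(\varphi_0)=R_0$. This curve ends in $E\setminus\{0\}$, and $f(y)=rR^2$. Differentiating gives

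$$F:=\frac{r\|y'\|^2}{-(f\circ y)'}=\frac{a_1+w^2a_2}{2w}+\frac{A-B}{2}\sin2\varphi=\sqrt{a_1a_2}+\frac{A-B}{2}\sin2\varphi .$$

With $S=A+B$ and $G=\sqrt{AB}$, we have $a_1a_2=\frac14S^2\sin^22\varphi+G^2\cos^22\varphi\ge G^2$. Hence

$$F=A\sin2\varphi+\frac{G^2\cos^22\varphi}{\sqrt{a_1a_2}+\frac12S\sin2\varphi}\le A\sin2\varphi+\frac{G^2|\cos2\varphi|}{\max\{S\sin2\varphi,\,G\}}.$$

The first term integrates to $A\cos^2\varphi_0\le r\|y_0\|^2/f(y_0)$. The integral of the second is at most

$$\int_0^1\frac{G^2\,d\xi}{\max\{S\xi,G\}}=\frac{G^2}{S}\Big(1+\ln\frac SG\Big)\le\frac{AB}{A+B}\Big(1+\frac BA+\frac12\ln\frac AB\Big)\le B+\frac B2\ln\frac AB .$$

Thus $\int F\,d\varphi\le(r/\rho)T(y_0)$. Cut the curve into $\lceil(r/\rho)T(y_0)\rceil$ arcs with $\int F\le1$ on each. For an arc from $y^-$ to $y^+$, the Cauchy-Schwarz inequality gives

$$r\|y^+-y^-\|^2\le r\Big(\int\|y'\|\Big)^2\le\Big(\int F\Big)\big(f(y^-)-f(y^+)\big)\le f(y^-)-f(y^+).$$

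So the division points form an $r$-chain. □

This chain need not be of the form (7). An extremal chain, however, satisfies a conjugate gradient recursion automatically.

**Lemma 2.** *Let (a) hold, $y_0\notin E$, and let $N$ be the least number of steps of an $r$-chain from $y_0$ to $E\setminus\{0\}$. Some such chain with $N$ steps has equality throughout (11), and its steps $v_j=y_j-y_{j-1}$ are nonzero and satisfy*

$$v_{j+1}=-\frac{1-b_j}{2r}\,g(y_j)+b_jv_j,\qquad |b_j|<1\quad(1\le j<N). \tag{12}$$

*Proof.* The $r$-chains with $N$ steps from $y_0$ to $E$ form a compact set. Call a chain extremal if it maximizes $f(y_N)$ on this set. The maximum is positive, so all points of an extremal chain are nonzero. Its steps are nonzero because $N$ is minimal.

Let $h_j=f(y_{j-1})-f(y_j)-r\|v_j\|^2$. We show by backward induction that $h_j=0$ on every extremal chain. If $h_N>0$, we could replace $y_N$ by $(1+\varepsilon)y_N$, so $h_N=0$. Suppose that $h_{j+1}=0$ on all extremal chains but $h_j>0$ on one of them. For that chain, consider

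$$\phi(y)=f(y)-f(y_{j+1})-r\|y_{j+1}-y\|^2 .$$

If $\phi(y)>0$ at a point $y$ close enough to $y_j$, replacing $y_j$ by $y$ would give an extremal chain with $h_{j+1}>0$. So $\phi$ has the local maximum $0$ at $y_j$, and this maximum is global because $\phi$ is quadratic. But $\phi(y_{j+1})=0$ and $\nabla\phi(y_{j+1})=g(y_{j+1})\ne0$, a contradiction.

Now fix an extremal chain and $1\le j<N$, and write $g=g(y_j)$. Expanding $h_j=h_{j+1}=0$ about $y_j$ gives

$$\|g+2rv_j\|^2=\|g\|^2+2r\,v_j^THv_j,\qquad \|g+2rv_{j+1}\|^2=\|g\|^2-2r\,v_{j+1}^THv_{j+1}.$$

With the other points fixed, $y_j$ maximizes $h_{j+1}$ subject to $h_j\ge0$. The gradients of these two functions at $y_j$ are $g+2rv_{j+1}$ and $-(g+2rv_j)\neq0$. By the multiplier rule, $g+2rv_{j+1}=b_j(g+2rv_j)$ for some $b_j$. The two identities give $|b_j|<1$, and (12) follows. □

To follow (12), the method must first acquire the step $v_1$. This is where the restart direction is used.

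**Lemma 3.** *Let (a) hold with $\nu\ge2$. Fix a strict first step with $g_2^Tg_1\ne0$, and a vector $v$ with $g_2^Tv<0$. There is a sequence of runs of $2\nu-1$ strict steps, all beginning with the given step, and for each of them a two-term step $s_{2\nu}$, such that $x_{2\nu}\to x_2$ and $s_{2\nu}\to v$.*

*Proof.* Let $Q_x$ be the orthogonal projector onto $g(x)^\perp$, and let $Q=Q_{x_2}$. For odd $k$, call a vector $w$ *attainable at $k$* if there is a sequence of runs of $k$ strict steps, beginning with the given one, along which $x_{k+1}\to x_2$ and suitable real multiples of $s_k$ tend to $w$. Thus $g_1$ is attainable at $1$.

We claim that if $w$ is attainable at $k$, $\tau\in R$ and $w'=Q(H-\tau I)Qw\neq0$, then $w'$ is attainable at $k+2$.

Take a run far along the sequence. Let $x$ be its endpoint, $g=g(x)$, and $\tilde w$ the multiple of $s_k$ close to $w$. Put $u=Q_x\tilde w$ and $u'=Q_x(H-\tau I)u$, both of which are nonzero. After changing the sign of $\tilde w$ if necessary, $\tilde w=u+cg$ with $c\ge0$, and $u'$ is close to $\pm w'$. For $\varepsilon>0$,

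$$d=u-\varepsilon g=\tilde w-(c+\varepsilon)g$$

is a descent direction. The standard step $ad$ along it is two-term, and $0<a=O(\varepsilon)$. It leads to a point $x^+$ with gradient $g^+=g+aHd$. At $x^+$ take the descent direction

$$d^+=-Q_{x^+}(H-\tau I)d-\varepsilon g^+=-\Big(\frac1a-c^+\Big)g^++\frac1a\,g+\tau d,$$

where the scalar $c^+$ stays bounded as $\varepsilon\to0$. For small $\varepsilon$ the coefficient of $g^+$ is negative. Also $g=(\tilde w-d)/(c+\varepsilon)$ is a combination of $s_k$ and $s_{k+1}$. So the standard step along $d^+$ has the form (7). As $\varepsilon\to0$, we have $d^+\to-u'\neq0$, and both new steps tend to zero. This proves the claim.

Let $\tilde H$ be the symmetric operator $QH$ on the $(\nu-1)$-dimensional space $g_2^\perp$. No eigenvector $z$ of $\tilde H$ is orthogonal to $g_1$. Indeed, write $Hz=\tau z+cg_2$ and suppose $z\perp g_1$. Since $z\perp g_2=g_1-\alpha_1Hg_1$, we get $0=z^THg_1=c\,g_2^Tg_1$, so $c=0$. Then $z$ is an eigenvector of $H$ in the Krylov space that is orthogonal to $g_1$, which is impossible. It follows that $\tilde H$ has simple eigenvalues and that $Qg_1$ is a cyclic vector for it.

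Write $v=-\alpha g_2+b\bar u$ with $\alpha>0$ and $0\neq\bar u\perp g_2$. Then $\bar u=\psi(\tilde H)Qg_1$ for a polynomial $\psi$ of degree at most $\nu-2$. Let $\chi$ be the monic characteristic polynomial of $\tilde H$. Its roots are real and simple, so for small $\eta>0$ the polynomial $\chi+\eta\psi$ has real roots $\tau_1,\dots,\tau_{\nu-1}$. Hence

$$\prod_{i=1}^{\nu-1}(\tilde H-\tau_iI)\,Qg_1=\eta\bar u\ne0 .$$

By $\nu-1$ applications of the claim, $\bar u$ is attainable at $2\nu-1$. Take for $s_{2\nu}$ the sum of $-\alpha g_{2\nu}$ and the multiple of $s_{2\nu-1}$ that approximates $b\bar u$. □

**Lemma 4.** *Let (a) hold with $\nu\ge2$. For every strict first step, with at most two exceptions, there is $y\in E\setminus\{0\}$ such that runs of at most $T(x_2)+2\nu$ strict steps, beginning with that step, end arbitrarily close to $y$.*

*Proof.* At most one value of $\alpha_1$ gives $g_2^Tg_1=0$, and at most one gives $x_2\in E$. Exclude these. Choose $r\in(\rho,\sigma)$ with $(r/\rho)T(x_2)\le\lfloor T(x_2)\rfloor+1$. Lemmas 1 and 2 give a chain from $y_0=x_2$ to a point $y\in E\setminus\{0\}$, with $N\le T(x_2)+1$ steps, that satisfies (12) and has equality in (11). Its steps are strict, because $r>\rho$ and, by convexity,

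$$g(y_{j-1})^Tv_j\le-r\|v_j\|^2\le g(y_j)^Tv_j .$$

Apply Lemma 3 with $v=v_1$, and continue with the coefficients of (12). By continuity, a good enough approximation makes these $N$ steps strict and brings the endpoint as close to $y$ as we wish. The total number of steps is $2\nu-1+N$. □

Near $E$, admissibility is decided by the component in $E$ alone, and this leaves freedom to remove the other components. Part (i) below perturbs the classical fact that gradient steps with $\alpha_k=1/\lambda_k$ terminate. On a quadratic, two-term steps with fixed coefficients $\alpha_k,b_k$ ($b_1=0$) map a starting point $x$ to $P_k(H)x$, where $P_0=1$, $P_1=1-\alpha_1\lambda$ and

$$P_k=(1-\alpha_k\lambda)P_{k-1}+b_k(P_{k-1}-P_{k-2}).$$

**Lemma 5.** *(i) For $(\theta_1,\dots,\theta_\nu)$ near $0$, there are coefficients $\alpha_k>0$ and $b_k$, smooth in $(\theta_1,\dots,\theta_\nu)$, such that $P_k(\Lambda)=\theta_1\cdots\theta_k$ for $k\le\nu$ and $P_\nu(\lambda_i)=0$ for $i\ge2$.*

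*(ii) For every $\theta\in(0,1)$, there are coefficients $\alpha_k>0$ and $b_k$ such that $P_k(\Lambda)=\theta^k$ for $k\le2\nu-2$ and $P_{2\nu-2}(\lambda_i)=0$ for $i\ge2$.*

*Proof.* Leave $\alpha_2,\alpha_3,\dots$ free and set

$$\alpha_1=\frac{1-\theta_1}{\Lambda},\qquad b_k=\frac{\theta_{k-1}(1-\alpha_k\Lambda-\theta_k)}{1-\theta_{k-1}}\quad(k\ge2). \tag{13}$$

Induction gives $P_k(\Lambda)=\theta_1\cdots\theta_k$. When all $\theta_k$ vanish, $P_\nu=\prod_k(1-\alpha_k\lambda)$, and the equations $P_\nu(\lambda_i)=0$ $(i\ge2)$ have the solution $\alpha_k=1/\lambda_k$. Their Jacobian with respect to $(\alpha_2,\dots,\alpha_\nu)$ is diagonal and nonsingular there. The implicit function theorem proves (i).

For (ii), use (13) for two steps with $\theta_1=\theta_2=\theta$. Then

$$P_2(\lambda)=1-(1-\theta^2)\lambda/\Lambda-\alpha_1\alpha_2\lambda(\Lambda-\lambda),$$

so a positive $\alpha_2$ makes $P_2$ vanish at any given $\lambda_i<\Lambda$. Perform one such pair of steps for each $i\ge2$. □

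## 3. Main Results

For a quadratic with $\nu=1$, everything is described by (9). The general case is as follows.

**Theorem 1.** *Let (a) hold with $\nu\ge2$.*

*(i) If $\Lambda<2\rho$, every run satisfies $f(x_{k+1})\ge q^2f(x_k)$ for all $k$, so no run reaches the minimizer. Some run satisfies $x_{k+1}=qx_k$ for all large $k$.*

*(ii) If $\Lambda\ge2\rho$, every strict first step, with at most two exceptions, can be continued to a run that reaches the minimizer in at most*

$$M(x_2)+\frac\rho\Lambda\ln\frac\Lambda\mu+3\nu+2 \tag{14}$$

*iterations in all, where $M(x_2)\le2\rho/\mu$. No continuation satisfying (4), whatever its directions, does so in fewer than $M(x_2)+1$ iterations in all.*

*Proof.* (i) By the triangle inequality for the norm $\sqrt f$,

$$\|s_k\|^2\ge\frac2\Lambda f(s_k)\ge\frac2\Lambda\Big(\sqrt{f(x_k)}-\sqrt{f(x_{k+1})}\Big)^2 .$$

With $\zeta=\sqrt{f(x_{k+1})/f(x_k)}<1$, condition (4) therefore gives

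$$1-\zeta^2\ge\frac{2\rho}{\Lambda}(1-\zeta)^2, \tag{15}$$

that is, $\zeta\ge q$.

To attain this rate, fix $\theta\in(q,\bar q)$ and take $y$ from Lemma 4. Started at $y$, the steps of Lemma 5(ii) are strict by (9). They remain strict when started close to $y$, and they then end exactly in $E\setminus\{0\}$. Append them to a run from Lemma 4 that ends close enough to $y$. Continue with steepest descent steps of ratio $q$, which are admissible by (9).

(ii) Now $q\le0$. Argue in the same way with Lemma 5(i), taking all $\theta_k$ equal to a small $\theta>0$. After at most $T(x_2)+3\nu$ steps the run is in $E\setminus\{0\}$, and by (9) the steepest descent step to $0$ is admissible. Since $2\rho/\Lambda\le1$, the total is at most (14).

Finally, if $N$ steps satisfying (4) lead from $x_2$ to $0$, then

$$f(x_2)\ge\rho\sum_{k=2}^{N+1}\|s_k\|^2\ge\frac{\rho\|x_2\|^2}{N}.$$

Hence $N\ge M(x_2)$. □

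The next theorem shows that the logarithm in (14) is needed, with the same coefficient.

**Theorem 2.** *There are absolute constants $C$ and $M_0$ with the following property. Let $f(x)=\frac12x^THx$, where $H$ has extreme eigenvalues $\mu>0$ and $\Lambda\ge2\rho$, and let $\bar M=2\rho/\mu\ge M_0$. From a nonempty open set of starting points, every sequence satisfying (4) needs at least*

$$\bar M+\frac\rho\Lambda\big(\ln\bar M-\ln\ln\bar M\big)-C$$

*steps to reach the minimizer.*

*Proof.* By compactness, the points from which a $\rho$-chain of at most $N$ steps reaches $0$ form a closed set. So it suffices to treat one starting point. Let $y_0$ be a unit eigenvector of $\mu$, and let $y_0,\dots,y_N=0$ be a $\rho$-chain.

Write $y_k=\xi_ky_0+u_k$ with $u_k\perp y_0$, and put $\ell=\Lambda/(2\rho)\ge1$. Summing (11) gives

$$\sum_{i>k}\big((\xi_i-\xi_{i-1})^2+\|u_i-u_{i-1}\|^2\big)\le\frac{f(y_k)}\rho\le\frac{\xi_k^2}{\bar M}+\ell\|u_k\|^2. \tag{16}$$

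Let $\xi_k=1-k/N+\eta_k$ and $J=N-\bar M$. Both $\eta_k$ and $u_k$ vanish at $k=0$ and $k=N$. The case $k=0$ of (16) becomes

$$\sum_{i=1}^N\big((\eta_i-\eta_{i-1})^2+\|u_i-u_{i-1}\|^2\big)\le\frac1{\bar M}-\frac1N=\frac{J}{\bar MN}. \tag{17}$$

Thus $J\ge0$. We may assume $J\le\ln\bar M$, since otherwise the assertion holds. Then $N\le2\bar M$.

Put $j_0=2\ln\bar M$, and consider $k$ with $j:=\min\{k,N-k\}\ge j_0$. By (17) and the Cauchy-Schwarz inequality, $\eta_k^2\le j_0(N-k)/N^2$, so

$$\xi_k\ge\frac{N-k}{N}\big(1-\sqrt{j_0/j}\big)\ge0 .$$

The left side of (16) is at least $\xi_k^2/(N-k)$. Using also $J/k\le\sqrt{j_0/j}$ and $k(N-k)=j(N-j)$, we obtain

$$\ell\|u_k\|^2\ge\frac{\xi_k^2\,(k-J)}{\bar M(N-k)}\ge\frac{j}{\bar MN}\Big(1-\frac jN\Big)\Big(1-\sqrt{\frac{j_0}j}\Big)^3\ge\frac{j}{\bar MN}\Big(1-\frac jN-3\sqrt{\frac{j_0}{j}}\Big).$$

Hardy's inequality [9, Theorem 326] states that $\sum_{j\le m}j^{-2}\big(\sum_{i\le j}a_i\big)^2\le4\sum_{i\le m}a_i^2$ for $a_i\ge0$. Apply it to the increments $\|u_i-u_{i-1}\|$, once from each end of the chain, with $m=\lfloor N/2\rfloor$. Together with (17) this gives

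$$2\ell J\ge\sum_{j_0\le j\le N/2}\frac1j\Big(1-\frac jN-3\sqrt{\frac{j_0}j}\Big)\ge\ln\frac{N}{j_0}-C'$$

for an absolute constant $C'$. Since $N\ge\bar M$ and $1/(2\ell)=\rho/\Lambda\le\frac12$, the theorem follows. □

We turn to nonquadratic functions. Let $x^E$ denote the orthogonal projection of $x$ onto $E$.

**Theorem 3.** *Let (b) hold.*

*(i) If $\Lambda<2\rho$, every sequence of nonzero points $x_k\to0$ satisfying (4) has*

$$\liminf_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}\ge q^2>0.$$

*Hence it does not converge $m$-step superlinearly for any $m$.*

*(ii) Let $\Lambda\ge2\rho$. Put $m=\nu\le n$ if $\Lambda>2\rho$, and $m=\nu+1$ if $\Lambda=2\rho$. For every $\kappa\in(0,1)$ there are $\delta,C>0$ such that, whenever $0<\|x_1\|<\delta$ and $\|x_1^E\|\ge\kappa\|x_1\|$, some run from $x_1$ converges to $0$ and satisfies*

$$\|x_{k+m}\|\le C\|x_k\|^2\qquad\text{for all }\ k\ge\frac{2\rho}\mu+\frac\rho\Lambda\ln\frac\Lambda\mu+2\nu+2 .$$

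*Proof.* Let $f_0(x)=\frac12x^THx$ be the quadratic model, so that $f(x)=f_0(x)+O(\|x\|^3)$ and $g(x)=Hx+O(\|x\|^2)$.

(i) Since $f(x_k)/f_0(x_k)\to1$, the proof of (15) shows that every limit point $\zeta$ of $\sqrt{f(x_{k+1})/f(x_k)}$ lies in $[0,1]$ and satisfies (15). Hence $\zeta\ge q$.

(ii) Apply a bounded number of steps (7), with bounded coefficients, to both $f$ and $f_0$ from the same point of small norm $\varepsilon$. By induction the iterates differ by $O(\varepsilon^2)$, so the quantities in (6) differ by $O(\varepsilon^3)$. The constants depend only on $f$, $\rho$, $\sigma$ and the two bounds. We use this comparison twice.

*Step 1: a cycle of $m$ steps.* Fix $\theta\in(0,\bar q)$ so small that Lemma 5(i) applies on $[0,\theta]^\nu$. For $\tau\in[0,\theta]$, define a cycle as follows.

- If $\Lambda>2\rho$, use Lemma 5(i) with $(\theta,\dots,\theta,\tau)$.
- If $\Lambda=2\rho$, use it with $(\theta,\dots,\theta)$, and add a steepest descent step with $\alpha=(1-\tau)/\Lambda$.

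In both cases the coefficients are bounded uniformly in $\tau$, and on the model the cycle maps $x$ to $\tau\theta^{m-1}x^E$.

For unit $x\in E$ and $\tau\in[0,\theta]$, the first $\nu$ model steps are strict by (9). By compactness there is $\eta>0$ such that, on the cone

$$\Gamma=\{x\neq0:\ \|x-x^E\|\le\eta\|x^E\|\},$$

these steps satisfy (6) with margins at least a fixed positive multiple of $\|x\|^2$.

When $\Lambda=2\rho$, the last model step goes from $y=\theta^\nu x^E$ to $\tau y$. Its three margins in (6) are $\|y\|^2$ times

$$\Lambda(1-\tau),\qquad 2\rho\tau(1-\tau),\qquad(1-\tau)\big(2\sigma(1-\tau)-\Lambda\tau\big).$$

So in both cases all margins are at least $c\tau\|x\|^2$ on $\Gamma$, with $c>0$ independent of $\tau$.

Now apply the cycle to $f$ from $x\in\Gamma$, with $\|x\|=\varepsilon$ and $\tau=\omega\varepsilon$. We first choose the constant $\omega$ large, and then require $\varepsilon$ to be small. The margins $c\omega\varepsilon^3$ exceed the errors $O(\varepsilon^3)$, whose constants do not depend on $\omega$. So all steps are admissible. The endpoint is

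$$x^+=\omega\varepsilon\,\theta^{m-1}x^E+O(\varepsilon^2),$$

again with a constant independent of $\omega$. Since $\|x^E\|\ge\varepsilon/(1+\eta)$, a large $\omega$ ensures $x^+\in\Gamma$. Also $\|x^+\|\le C_1\varepsilon^2\le\varepsilon/2$ for small $\varepsilon$.

The cycle can therefore be repeated indefinitely, and the iterates tend to $0$. After $j<m$ steps of a cycle, the component in $E$ is $\theta^jx^E+O(\varepsilon^2)$, so the norm of the iterate lies between two fixed positive multiples of $\varepsilon$. Hence $\|x_{k+m}\|\le C\|x_k\|^2$ for every $k$ from the start of the first cycle on.

*Step 2: entering $\Gamma$.* Let $e$ be a unit vector with $\|e^E\|\ge\kappa$. If $e\in E$, it is already interior to $\Gamma$. Otherwise apply Lemma 4 to $f_0$ with starting point $e$. At most $\nu$ eigenvalues are present in $e$, the largest is $\Lambda$, and the smallest is at least $\mu$. So some model run of at most

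$$\frac{2\rho}{\mu}+\frac\rho\Lambda\ln\frac\Lambda\mu+2\nu+1$$

strict steps ends in the interior of $\Gamma$.

The same coefficients in (7) work on a compact neighborhood of $e$, with uniform margins. Finitely many such neighborhoods cover the set of all these $e$. By homogeneity of the model and the comparison above, the coefficients belonging to $x_1/\|x_1\|$ give a run for $f$ that ends in $\Gamma$ at a point of norm $O(\|x_1\|)$, provided $\delta$ is small. Step 1 then applies. □

## 4. Discussion

Exact line searches are compatible with (4) in every direction only when the smallest eigenvalue is at least $2\rho$. Our results show that termination and multi-step quadratic convergence require this only of the largest. For $\Lambda\ge2\rho$ and large $\rho/\mu$, Theorems 1 and 2 give the least number of iterations that suffices from every starting point with a component in $E$:

$$\frac{2\rho}\mu+\frac\rho\Lambda\ln\frac{2\rho}{\mu}+O\Big(n+\ln\ln\frac{2\rho}\mu\Big).$$

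Some condition on the starting point is unavoidable, also in Theorem 3, because on a quadratic method (3) cannot leave an invariant subspace.

The positive results concern the best admissible choices of $\alpha_k,\beta_k,\gamma_k$. They make no assertion about the classical formulas or about arbitrary admissible step-lengths, and we have not imposed the side conditions on $\gamma_k$ used in [7]. Lemma 3 relies on cancellation, so we make no claim of numerical stability.

The coefficients use spectral information. On a quadratic, in exact arithmetic, this can be collected by $\nu$ preliminary steepest descent steps, since $Hg_k=(g_k-g_{k+1})/\alpha_k$ and $g_1,\dots,g_\nu$ span the Krylov space. If the step-lengths are drawn uniformly from (8), then with probability one no eigenvalue is lost in these steps.

The restart direction enters only in the first $2\nu-1$ iterations of our runs. We do not know whether the two-term method (2) can achieve a bound like (14).

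## References

[1] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895 (2026).

[2] E.M.L. Beale, A derivation of conjugate gradients, In: *Numerical Methods for Non-linear Optimization* (Ed. F.A. Lootsma), Academic Press, London (1972), 39-43.

[3] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248-259.

[4] Y.H. Dai, Y.X. Yuan, Convergence of three-term conjugate gradient methods, *Mathematica Numerica Sinica*, **21** (1999), 355-362.

[5] R. De Leone, M. Gaudioso, L. Grippo, Stopping criteria for linesearch methods without derivatives, *Math. Prog.*, **30** (1984), 285-300.

[6] L.C.W. Dixon, Conjugate gradient algorithms: quadratic termination without linear searches, *J. Inst. Math. Appl.*, **15** (1975), 9-18.

[7] S.Q. Du, Y.Y. Chen, Global convergence properties of three-term conjugate gradient method with new Wolfe-type line search, *Int. J. Pure Appl. Math.*, **13** (2004), 417-426.

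[8] L. Grippo, S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Prog.*, **78** (1997), 375-391.

[9] G.H. Hardy, J.E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press (1952).

[10] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409-436.

[11] M.L. Lenard, Convergence conditions for restarted conjugate gradient methods with inaccurate line searches, *Math. Prog.*, **10** (1976), 32-51.

[12] L. Mudrik, I. Kaminer, P.P. Khargonekar, First-order optimization as minimum-time control, arXiv:2608.13915 (2026).

[13] L. Nazareth, A conjugate direction algorithm without line searches, *J. Optim. Theory Appl.*, **23** (1977), 373-387.

[14] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Prog.*, **12** (1977), 241-254.

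[15] R. Yoshikawa, S.V. Sabau, Kropina metrics and Zermelo navigation on Riemannian manifolds, *Geom. Dedicata*, **171** (2014), 119-148.
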